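# Tight Size–Approximation Trade-offs for Relaxations of Bi-objective Team Formation with a Fixed Number of Skills

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kargar, An and Zihayat gave a 2-approximation algorithm for choosing one expert for each of $p$ skills so as to minimize a combination of personnel cost and pairwise communication cost. We determine how far this factor can be lowered by (min,+)-programs, which include their algorithm, and by linear and semidefinite relaxations whose feasible region does not depend on the costs. Fix $p\ge3$ and a positive weight on communication, and let each skill have $n$ candidates. For $1\le k\le p-2$, the ratio $\rho_k=1+\binom{p-k}{2}/\binom p2$ is attained with size $O(n^{k+1})$ in all three models. Every smaller fixed ratio requires size $\Omega(n^{k+2})$ for programs and linear relaxations, and size $\Omega((n/\log n)^{k+2})$ for semidefinite relaxations. This gives the optimal exponent of $n$ for every ratio below $2-2/p$, and shows that semidefinite constraints do not lower it. No complexity assumption is used.

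## 1 Introduction

A project needs experts who have the required skills, communicate easily and are affordable. Kargar, An and Zihayat [15] express the last two goals by a weighted sum of the experts' fees and their pairwise distances in a social network. Their approximation algorithm tries each expert as a seed and gives every other skill to the best partner of that seed. For $p$ skills with $n$ candidates each, it takes $O(p^2n^2)$ steps and has ratio 2, or more precisely $2-2/p$. Exhaustive search has ratio 1 and examines $n^p$ teams. We ask what can be achieved between these extremes.

A simple improvement is to use $k$ seeds. For fixed $p$ this takes $O(n^{k+1})$ steps and has ratio

$$\rho_k=1+\frac{(p-k)(p-k-1)}{p(p-1)}.$$

Our main result is that these ratios are exactly optimal in three standard models: (min,+)-programs, linear relaxations and semidefinite relaxations, the latter two with a feasible region independent of the costs. For fixed $p$ and a positive weight on communication, any constant improvement on $\rho_k$ costs another factor of $n$, up to logarithms in the semidefinite case. In particular, no polynomial-size family in these models has ratio $2-\varepsilon$ for all $p$. The bounds are unconditional, but they do not cover arbitrary algorithms.

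The lower bound rests on two constructions. The first is a system of pairwise equations in which any $k+1$ skills can be made compatible, while no team has more compatible pairs than $k$ seeds provide. The second hides this system so that sum-of-squares reasoning on $k+1$ skills gains almost nothing over linear reasoning. It preserves the number $k+1$ exactly and the gap up to an arbitrarily small error, which is why the three models have the same thresholds.

Section 2 reviews earlier work, and Section 3 defines the models and states the theorem. The upper bounds are in Section 4 and the lower bounds in Section 5. Section 6 concludes.

## 2 Related Work

Team formation in social networks goes back to Lappas, Liu and Terzi [19]. NP-hardness and a 2-approximation are proved for the sum of distances in [14] and for the combined cost in [15]. Budgeted and Pareto versions are studied in [16]. These papers leave the optimality of the factor 2 open. The bound $2-2/p$ for a star is classical in sequence alignment [10], where it was improved to $2-\ell/p$ with cliques of size $\ell$ sharing a center [2]. Our upper bound combines this kind of averaging with enumeration of a small sample, as in [1].

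Conditional hardness follows from work on constraint satisfaction. If satisfied and violated constraints are encoded by distances 1 and 2, the theorem of Dinur and Manurangsi [5] excludes a polynomial-time ratio of $2-p^{-1+o(1)}$ under the Exponential Time Hypothesis. Refutations of that hypothesis have recently been announced; see [4]. Related bounds for dense subgraphs rest on a planted clique hypothesis [21]. Such results apply to general algorithms, but they do not identify the best ratio for a given exponent.

Lower bounds for relaxations proceed through matrix factorizations [23,8]. Lifting theorems derive them from gaps for the Sherali–Adams hierarchy [3,18] or the sum-of-squares hierarchy [20,17]. Section 5.5 adapts the methods of [20] and [18,7]. We give full proofs there because we need the exact exponent over a non-Boolean alphabet. Approximation by (min,+)-programs is studied in [12].

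Our constructions also borrow several ideas. Linear equations are a standard source of gaps [22], and the linear part of our system is that of Kalai's hyperconnectivity matroid [13]. Lemma 3 uses the extreme points of a convex geometry [6]. The tables in Section 5.3 resemble the valuation functions of [11], and the proof of Theorem 3 ends with an approximate Efron–Stein decomposition in the spirit of [9].

## 3 Problem Statement

The required skills are $[p]=\{1,\dots,p\}$, and each has a list of $n$ candidates. An expert with several skills appears in several lists, with the copies at distance zero. Short lists are padded by repetition. Each candidate has a fee $t(\cdot)\ge0$, and $d$ is the shortest-path distance in a connected network. A *team* is a tuple $x\in[n]^p$, where $x_i$ is a candidate from list $i$. For $S\subseteq[p]$ we write $x_S=(x_i)_{i\in S}$.

**Definition 1. (Combined Cost [15])** For a trade-off parameter $\lambda$, put $PC(x)=\sum_i t(x_i)$, $SD(x)=\sum_{i<j}d(x_i,x_j)$ and

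$$ComCost(x)=(p-1)(1-\lambda)\,PC(x)+2\lambda\,SD(x).$$

Its minimum over all teams is denoted by $OPT$.

**Definition 2. (Relaxation)** A *semidefinite relaxation of size $R$* consists of a set $\mathcal K=\{v:\mathcal L(v)\succeq0\}$, where $\mathcal L$ is an affine map into the symmetric $R\times R$ matrices, and a point $v_x\in\mathcal K$ for each team. These depend only on $p$, $n$ and $\lambda$. Each instance is assigned an affine function $w$ with $w(v_x)=ComCost(x)$ for all $x$. The relaxation has *ratio* $\rho$ if $OPT\le\rho\inf_{\mathcal K}w$ for every instance. It is *linear* if $\mathcal L$ is diagonal.

Thus the size of a linear relaxation is its number of inequalities. Equations are free, since they can be eliminated.

**Definition 3. ((min,+)-Program)** A *(min,+)-program of size $R$* is a fixed sequence of $R$ steps whose inputs are the fees and distances. A step takes two inputs or earlier values and computes their minimum, or a linear combination of them with nonnegative constant coefficients. The program has *ratio* $\rho$ if its output lies in $[OPT,\rho\cdot OPT]$ for every instance.

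**Problem 1. (Size Needed for a Given Ratio)** For fixed $p$, $\lambda$ and $\rho\ge1$, find the least size of a relaxation or program of ratio $\rho$, as a function of $n$.

**Theorem 1.** *Fix $p\ge3$, $0<\lambda\le1$ and $1\le k\le p-1$.*

*(a) There are a linear relaxation and a (min,+)-program of size $O(n^{k+1})$ and ratio $\rho_k$.*

*(b) Fix $\rho$ with $1\le\rho<\rho_k$. Every linear relaxation and every (min,+)-program of ratio $\rho$ has size $\Omega(n^{k+2})$. Every semidefinite relaxation of ratio $\rho$ has size $\Omega((n/\log n)^{k+2})$. This holds even for instances in which all fees are zero and all distances between distinct candidates lie in $[1,2]$.*

For $k\ge2$ and $\rho_k\le\rho<\rho_{k-1}$, the answer to Problem 1 is therefore $\Theta(n^{k+1})$, up to logarithmic factors in the semidefinite case. Also, $\rho_k\ge2-2k/p$. Hence any family with a fixed exponent has ratio at least $2-O(1/p)$, however its size depends on $p$. Table 1 lists the first thresholds for the project sizes used in [15].

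**Table 1.** The best ratio for a given size, in each of the three models

| Skills | $O(n^2)$ | $O(n^3)$ | $O(n^4)$ | $O(n^5)$ |
|---|---|---|---|---|
| 4 | 3/2 | 7/6 | 1 | 1 |
| 6 | 5/3 | 7/5 | 6/5 | 16/15 |
| 8 | 7/4 | 43/28 | 19/14 | 17/14 |
| 10 | 9/5 | 73/45 | 22/15 | 4/3 |

## 4 Algorithms

### 4.1 Seed Set Algorithm

Let $S$ be a set of $k$ skills, whose experts serve as seeds. Routing all communication between non-seeds evenly through the seeds gives the estimate

$$\Phi_S(x)=(p-1)(1-\lambda)PC(x)+2\lambda\Big(\sum_{\{i,j\}\subseteq S}d(x_i,x_j)+\frac{p-1}{k}\sum_{i\in S,\,j\notin S}d(x_i,x_j)\Big).$$

**Lemma 1.** *For every team $x$ we have $ComCost(x)\le\Phi_S(x)$. The average of $\Phi_S(x)$ over all $S$ of size $k$ is $(p-1)(1-\lambda)PC(x)+\rho_k\cdot2\lambda\,SD(x)$.*

*Proof.* For $j,j'\notin S$, the triangle inequality gives

$$d(x_j,x_{j'})\le\frac1k\sum_{i\in S}\big(d(x_i,x_j)+d(x_i,x_{j'})\big).$$

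Each $j\notin S$ lies in $p-k-1$ such pairs, and $1+(p-k-1)/k=(p-1)/k$. This proves the inequality. The coefficients of the distances inside the bracket of $\Phi_S$ sum to $\binom k2+(p-1)(p-k)=\rho_k\binom p2$. By symmetry, each pair has average coefficient $\rho_k$. ∎

Once the seeds are fixed, $\Phi_S$ can be minimized separately for each remaining skill. Algorithm 1 does so in $O(p^{k+1}n^{k+1})$ steps.

**Algorithm 1.** The Seed Set Algorithm

**Input:** the candidate lists, fees $t$, distances $d$, trade-off $\lambda$ and number of seeds $k$.
**Output:** a team.

```
for each set S of k skills and each choice of seeds x_S do
    for each skill j outside S do
        x_j ← a candidate e for j that minimizes
              (1−λ) t(e) + (2λ/k) Σ_{i∈S} d(x_i, e)
    record the team x with the value Φ_S(x)
return a recorded team of least value
```

**Theorem 2.** *For every team $x^*$, the team returned by Algorithm 1 has combined cost at most $(p-1)(1-\lambda)PC(x^*)+\rho_k\cdot2\lambda\,SD(x^*)$.*

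*Proof.* Its cost is at most $\min_{S,x}\Phi_S(x)$, which is at most the average of $\Phi_S(x^*)$ over $S$. Apply Lemma 1. ∎

The computation of $\min_{S,x}\Phi_S(x)$ is the program claimed in Theorem 1(a). The approximation algorithm of [15] is the case $k=1$, applied after the fees have been moved onto the edges.

### 4.2 Linear Relaxation

We use the Sherali–Adams relaxation. It has a probability distribution on $[n]^U$ for each set $U$ of $k+1$ skills, and these distributions must agree on common marginals. The objective $w$ is the combined cost computed from the marginals on one and two skills. There are $\binom p{k+1}n^{k+1}$ inequalities.

Given a feasible point, choose $S$ uniformly among the sets of size $k$ and draw $x_S$ from its marginal. Then draw each other $x_j$ from the distribution on $S\cup\{j\}$, conditioned on $x_S$. Every term of $\Phi_S(x)$ has the distribution prescribed by the feasible point. The averaging in Lemma 1 gives $OPT\le\mathbb E\,\Phi_S(x)\le\rho_kw$. This completes the proof of Theorem 1(a).

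## 5 Lower Bounds

Since $\rho_{p-1}=1$, we may assume $k\le p-2$. A set of skills is *small* if it has at most $k+1$ members. Let $m=kp-\binom{k+1}2$, the number of pairs that contain one of $k$ seeds. Then

$$2\binom p2-m=\rho_k\binom p2.$$

Sections 5.1–5.4 construct a gap instance whose size is independent of $n$. Sections 5.5 and 5.6 turn it into bounds on size.

We will use the Efron–Stein decomposition. A vector-valued function $g$ of independent variables is an orthogonal sum $\sum_Qg_Q$, where $g_Q$ depends only on the variables in $Q$. Its conditional expectation given the variables in a set $\mathcal D$ is $\sum_{Q\subseteq\mathcal D}g_Q$.

### 5.1 A Locally Solvable System of Equations

Fix a prime $q>2^{\binom p2}$, and let $Z$ be the space of polynomials of degree less than $k$ over $\mathbb F_q$. For $z\in Z^p$ and $i<j$, put

$$\varphi_{ij}(z)=z_i(j)-z_j(i)-b_{ij}.$$

**Lemma 2.** *The constants $b_{ij}\in\mathbb F_q$ can be chosen so that:*

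*(i) every $z$ satisfies at most $m$ of the equations $\varphi_{ij}=0$;*

*(ii) if $A\subseteq S$ and $S$ is small, every solution $z_A$ of the equations within $A$ extends to a solution $z_S$ of those within $S$.*

*Proof.* Consider the linear map $z\mapsto(z_i(j)-z_j(i))_{i<j}$. Its kernel contains $(F(i,\cdot))_{i\in[p]}$ for every symmetric bivariate polynomial $F$ of degree less than $k$ in each variable. Distinct $F$ give distinct tuples because $p\ge k$. The kernel thus has dimension at least $\binom{k+1}2$, and the image has at most $q^m$ elements.

For uniformly random $b$, a given set of $m+1$ equations is therefore solvable with probability at most $1/q$. There are fewer than $q$ such sets, so some $b$ satisfies (i).

For (ii), add one skill at a time. At most $k$ values of the new polynomial are prescribed, at distinct points, so interpolation applies. ∎

Let $\mathcal E$ be the finite space of affine functions $Z^p\to\mathbb F_q$. The *support* of $\varphi\in\mathcal E$ is the set of skills on which it depends, and $\mathcal E_S$ consists of the functions with support in $S$. Recall that a linear space of affine functions with a common zero contains every affine function that vanishes on all its common zeros.

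For small $S$ and $T$, let $V_{S,T}$ be the span of the $\varphi_{ij}$ with $\{i,j\}\subseteq S$ or $\{i,j\}\subseteq T$, and let $V_S=V_{S,S}$. A solution on $A\subseteq S$ extends to $S$, and then from $S\cap T$ to $T$. Hence $V_{S,T}$ has a common zero, and

$$V_{S,T}\cap\mathcal E_A=V_A\qquad\text{whenever }A\subseteq S\text{ or }A\subseteq T.\tag{1}$$

Call $\varphi$ *local* if its support $A$ is small and $\varphi\in V_A$. By (1), a function in $\mathcal E_S\cup\mathcal E_T$ belongs to $V_{S,T}$ exactly when it is local.

### 5.2 Chains of Consequences

Lemma 2 suffices to defeat the relaxation of Section 4.2. A square, however, contains products of functions on two different small sets, and such products can combine equations. To control this, we record the stage at which each equation is deduced.

Let $L=|\mathcal E|$. A *fact* is a pair $(\varphi,r)\in\mathcal E\times\{0,\dots,L\}$. For a set $I$ of facts, let $I_r=\{\varphi:(\varphi,r)\in I\}$. Let $\langle I_{<r}\rangle$ be the span of $I_0\cup\dots\cup I_{r-1}$, which is $\{0\}$ for $r=0$.

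**Definition 4. (Chain)** A *chain* is a set $H$ of facts whose functions have a common zero and which satisfies $\langle H_{<r}\rangle\subseteq H_r$ for $0\le r\le L$. We write $H|S$ for the facts of $H$ whose functions lie in $\mathcal E_S$.

For small $S$ and $T$, the set $H^{S,T}=V_{S,T}\times\{0,\dots,L\}$ is a chain. One linear functional can imitate all these chains at once.

**Lemma 3.** *There is a linear functional $\Lambda$ on the real functions of chains such that $\Lambda(g)=g(H^{S,T})$ whenever $S,T$ are small and $g(H)$ depends only on $H|S$ and $H|T$.*

*Proof.* Define the closure and the extreme part of a set $I$ of facts by

$$\mathrm{cl}(I)_r=I_r\cup\langle I_{<r}\rangle,\qquad \mathrm{ex}(I)_r=I_r\setminus\langle I_{<r}\rangle.$$

By induction on $r$, neither operation changes the spans $\langle I_{<r}\rangle$. Hence $\mathrm{cl}(\mathrm{ex}(I))=\mathrm{cl}(I)$ and $\mathrm{ex}(\mathrm{cl}(I))=\mathrm{ex}(I)$. If $I$ is contained in a chain $H$, then $\mathrm{cl}(I)$ is a chain contained in $H$.

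Let $e_I(H)$ be 1 if $I\subseteq H$ and 0 otherwise. The functions $e_{H'}$, with $H'$ a chain, form a basis, since their matrix of values is unitriangular with respect to inclusion. Define $\Lambda(e_{H'})$ to be 1 if all functions in $\mathrm{ex}(H')$ are local, and 0 otherwise.

The functions $g$ in the statement are spanned by those $e_I$ for which $I$ uses only functions from $\mathcal E_S\cup\mathcal E_T$. Take such an $I$. If it lies in no chain, then $e_I=0$ and there is nothing to prove. Otherwise $e_I=e_{\mathrm{cl}(I)}$, so $\Lambda(e_I)$ indicates whether all functions in $\mathrm{ex}(I)$ are local. By (1), this happens exactly when $\mathrm{ex}(I)\subseteq H^{S,T}$. Since $\mathrm{ex}(I)\subseteq I\subseteq\mathrm{cl}(\mathrm{ex}(I))$, it is equivalent to $I\subseteq H^{S,T}$. ∎

### 5.3 Expert Profiles

Let $M$ be a large integer, and let $\mathcal E^\circ$ be the set of nonconstant members of $\mathcal E$. Note that $\Lambda$ does not depend on $M$.

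A *key* for skill $i$ consists of an *address* $a_i\in[M]$ and a table of *shares* in $\mathbb Z_{L+2}$. There is one share for each pair $(\varphi,a')$ with $\varphi\in\mathcal E^\circ$, $i\in\operatorname{supp}\varphi$, $a'\in[M]^{\operatorname{supp}\varphi}$ and $a'_i=a_i$.

Let $c=(c_1,\dots,c_p)$ be a tuple of keys with addresses $a$. For $\varphi\in\mathcal E^\circ$, let $h_c(\varphi)\in\{0,\dots,L+1\}$ be the sum modulo $L+2$ of their shares at $(\varphi,a_{\operatorname{supp}\varphi})$. This number depends only on the keys in the support of $\varphi$. Since $|\mathcal E^\circ|<L$, the function $h_c$ misses some value in $\{1,\dots,L\}$. Let $r(c)+1$ be the least such value, and put

$$V(c)=\{0\}\cup\{\varphi\in\mathcal E^\circ:h_c(\varphi)\le r(c)\}.$$

**Definition 5. (Profile)** A *profile* $\omega_i$ for skill $i$ is a key $u_i$ together with a polynomial $z_i^c\in Z$ for every tuple of keys $c$ with $c_i=u_i$. For $i<j$, profiles $\omega_i$ and $\omega_j$ are *compatible* if $\varphi_{ij}(z_i^c,z_j^c)=0$ for every $c$ with $c_i=u_i$ and $c_j=u_j$.

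For a tuple $\omega$ of $p$ profiles, let $f(\omega)$ count 1 for each compatible pair and 2 for each other pair. Applying Lemma 2(i) to the polynomials at $c=(u_1,\dots,u_p)$ gives

$$\rho_k\binom p2\le f(\omega)\le p^2.\tag{2}$$

Each chain $H$ defines a distribution $P_H$ on tuples of profiles. Let $h(\varphi)$ be the least $r$ with $\varphi\in H_r$, or $L+1$ if there is none. Sample in three steps.

1. Draw the addresses $a_1,\dots,a_p$ independently and uniformly.
2. Independently for each $(\varphi,a')$, draw a uniform tuple of shares, indexed by $\operatorname{supp}\varphi$, with sum $h(\varphi)$. Skill $i$ keeps its share if $a'_i=a_i$. This gives keys $u$ with $h_u=h$ on $\mathcal E^\circ$.
3. Independently for each $c$, with $W=\{i:c_i=u_i\}$, draw $(z_i^c)_{i\in W}$ uniformly from the common zeros of $V(c)\cap\mathcal E_W$ in $Z^W$.

To justify Step 3, note that $h_c=h$ on $\mathcal E^\circ\cap\mathcal E_W$. With $r=r(c)$, this gives

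$$V(c)\cap\mathcal E_W=H_r\cap\mathcal E_W=H_{r+1}\cap\mathcal E_W.$$

The last set contains the span of the middle one, so $V(c)\cap\mathcal E_W$ is a linear space with a common zero. It follows that, for $W'\subseteq W$, the tuple $(z^c_i)_{i\in W'}$ is uniform on the common zeros of $V(c)\cap\mathcal E_{W'}$. In particular, its law does not depend on $W$.

We also need an approximate form of conditional independence. A random tuple $u=(u_1,\dots,u_p)$ is *$\gamma$-mixing* if

$$\Big|\mathbb E\langle g,g'\rangle-\mathbb E\big\langle\mathbb E[g\mid u_{S\cap T}],\,\mathbb E[g'\mid u_{S\cap T}]\big\rangle\Big|\le\gamma$$

for all $S,T\subseteq[p]$ and all functions $g(u_S)$, $g'(u_T)$ with values in the unit ball of a Euclidean space.

**Lemma 4.** *Let $u$ be $\gamma$-mixing, and let $u_i$ determine which members of a finite set of blocks are held by skill $i$. Given $u$, draw for each block a tuple of entries, one for each holder, independently across blocks. Suppose that for every block and every $S\subseteq[p]$:*

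*(i) given $u$, the joint law of the block's entries belonging to $S$ depends only on $u_S$;*

*(ii) given $u_S$, each $j\notin S$ holds the block with probability at most $1/M$.*

*Then the tuple whose $i$-th member is $u_i$ together with all entries of $i$ is $(\gamma+\sqrt{p/M})$-mixing.*

*Proof.* Let $g$ and $g'$ be unit-ball-valued functions of the enlarged members in $S$ and in $T$. Put $J=S\cap T$, and let $y$ denote the entries belonging to $J$. Given $(u,y)$, the blocks remain independent. Decompose $g=\sum_Qg_Q$ with respect to them, using only the entries belonging to $S$. By (i), the components and their conditional second moments depend only on $(u_S,y)$. These moments sum to at most 1.

Let $\bar g(u_S,y)$ and $\bar g'(u_T,y)$ be the means of $g$ and $g'$ given $(u,y)$. Let $\mathcal D$ be the set of blocks held by some member of $T\setminus S$. Given $(u,y)$, the function $g'$ depends only on these blocks. By Cauchy–Schwarz,

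$$\big|\mathbb E\langle g,g'\rangle-\mathbb E\langle\bar g,\bar g'\rangle\big|^2\le\mathbb E\sum_{\emptyset\ne Q\subseteq\mathcal D}\mathbb E\big[\|g_Q\|^2\mid u_S,y\big].$$

By (i), the law of $u$ given $(u_S,y)$ is its law given $u_S$. So by (ii), a fixed nonempty $Q$ lies in $\mathcal D$ with conditional probability at most $p/M$. The right side is therefore at most $p/M$.

Finally, (i) lets us generate $y$ from $u_J$ and a random variable independent of $u$. Fix that variable and apply the mixing of $u$ to $\bar g$ and $\bar g'$. After averaging, $\mathbb E\langle\bar g,\bar g'\rangle$ is within $\gamma$ of $\mathbb E\langle\mathbb E[g\mid u_J,y],\mathbb E[g'\mid u_J,y]\rangle$. ∎

**Lemma 5.** *Under $P_H$:*

*(i) the law of $\omega_S$ depends only on $H|S$;*

*(ii) if $\varphi_{ij}\in H_0$, then $\omega_i$ and $\omega_j$ are always compatible;*

*(iii) $\omega$ is $\gamma$-mixing with $\gamma=2\sqrt{p/M}$.*

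*Proof.* Any proper subset of a tuple of shares is uniform. Hence the law of $u_S$ involves $h(\varphi)$ only for $\varphi\in\mathcal E_S$. By the discussion of Step 3, the law of the polynomials belonging to $S$, given $u$, is determined by $u_S$ alone. This proves (i).

In (ii), every $c$ with $c_i=u_i$ and $c_j=u_j$ has $h_c(\varphi_{ij})=0$, so $\varphi_{ij}\in V(c)$.

For (iii), the addresses are 0-mixing. Apply Lemma 4 to Step 2, with blocks $(\varphi,a')$, and then to Step 3, with blocks $c$. Its first condition is immediate for Step 2 and was just checked for Step 3. In both steps, holding a block requires one specific value of $a_j$. For $j\notin S$ this address is uniform and independent of $u_S$, which gives the second condition. ∎

### 5.4 The Gap Survives Sums of Squares

Let $\Sigma$ be the cone of sums of squares $\psi^2$, where each $\psi(\omega)$ is a sum of functions that depend on small sets of profiles. Although $f\ge\rho_k\binom p2$, this cone can certify little more than $f\ge\binom p2$.

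**Theorem 3.** *For every $\beta>\binom p2$ and all sufficiently large $M$, we have $f-\beta\notin\Sigma$.*

*Proof.* Suppose $f-\beta=\|g\|^2$, where each coordinate of the vector $g$ is such a function $\psi$. Then $\|g\|\le p$ by (2). Fix a tuple $\omega^\circ$ and set

$$g_S(\omega_S)=\sum_{A\subseteq S}(-1)^{|S\setminus A|}\,g(\omega_A,\omega^\circ_{[p]\setminus A}).$$

We have $g=\sum_Sg_S$ and $\|g_S\|\le2^pp$. Moreover $g_S=0$ unless $S$ is small. Below, $S$ and $T$ range over small sets, and the constants in $O(\gamma)$ do not depend on $M$.

For small $A$, let $\mu_A$ be the law of $\omega_A$ under $P_{H^{A,A}}$. By (1) and Lemma 5(i), this is also its law under $P_{H^{S,T}}$ whenever $A\subseteq S$ or $A\subseteq T$. Define

$$g_{S,A}=\mathbb E_{\mu_S}[g_S\mid\omega_A]\quad(A\subseteq S),\qquad \kappa_A(S,T)=\mathbb E_{\mu_A}\langle g_{S,A},g_{T,A}\rangle\quad(A\subseteq S\cap T).$$

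For every chain $H$, Lemma 5(iii) gives

$$\mathbb E_{P_H}f-\beta=\sum_{S,T}\mathbb E_{P_H}\big\langle\mathbb E_{P_H}[g_S\mid\omega_{S\cap T}],\,\mathbb E_{P_H}[g_T\mid\omega_{S\cap T}]\big\rangle+O(\gamma).$$

Apply $\Lambda$ to both sides, viewed as functions of $H$. On the left, the contribution of a pair depends only on the restriction of $H$ to that pair. By Lemmas 3 and 5(ii), $\Lambda$ maps it to 1, and $\Lambda$ preserves constants. On the right, the term $(S,T)$ depends only on $H|S$ and $H|T$, so $\Lambda$ evaluates it at $H^{S,T}$. Thus

$$\binom p2-\beta=\sum_{S,T}\kappa_{S\cap T}(S,T)+O(\gamma).\tag{3}$$

We show that this sum is almost nonnegative. For $U\subseteq S$, put $\hat g_{S,U}=\sum_{A\subseteq U}(-1)^{|U\setminus A|}g_{S,A}$. For $U\subseteq S\cap T$, mixing under $P_{H^{U,U}}$ gives

$$\begin{aligned}\mathbb E_{\mu_U}\langle\hat g_{S,U},\hat g_{T,U}\rangle&=\sum_{A,B\subseteq U}(-1)^{|A|+|B|}\kappa_{A\cap B}(S,T)+O(\gamma)\\&=\sum_{W\subseteq U}(-1)^{|U\setminus W|}\kappa_W(S,T)+O(\gamma).\end{aligned}$$

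For the second line, fix $W=A\cap B$. Each element of $U\setminus W$ lies in neither set, in $A$ only or in $B$ only, and so contributes a factor $1-1-1=-1$.

By Möbius inversion, summing over $U\subseteq S\cap T$ yields $\kappa_{S\cap T}(S,T)+O(\gamma)$. Hence (3) becomes

$$\binom p2-\beta=\sum_{U\text{ small}}\mathbb E_{\mu_U}\Big\|\sum_{S\supseteq U}\hat g_{S,U}\Big\|^2+O(\gamma).$$

The left side is a negative constant, while $\gamma\to0$ as $M$ grows. This is a contradiction. ∎

### 5.5 From the Gap to Matrix Factorizations

Let $1\le\rho<\rho_k$, put $\beta=(\rho_k/\rho)\binom p2$, and fix $M$ as in Theorem 3. By (2), the function $\bar f=(f-\beta)/p^2$ takes values in $[0,1]$. From now on, expectations are uniform, and constants may depend on everything except $n$.

The cone $\Sigma$ is closed, since it is generated by the compact set of squares of mean 1. So there is a separating function $D(\omega)$ with

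$$|D|\le1,\qquad\mathbb E[D\sigma]\ge0\ \text{ for all }\sigma\in\Sigma,\qquad\mathbb E[D\bar f]=-\varepsilon<0.$$

A *table* $y$ places a profile $y_i(e)$ for skill $i$ in each cell $(i,e)\in[p]\times[n]$. For a team $x$, write $y[x]=(y_1(x_1),\dots,y_p(x_p))$.

**Lemma 6.** *If $\bar f(y[x])=\operatorname{Tr}(A_yB_x)$ for all $x,y$, with positive semidefinite matrices of order $R$, then $R=\Omega((n/\log n)^{k+2})$.*

*Proof.* Restricting to the range of $\bar B=\mathbb E_xB_x$, we may assume that $\bar B$ is nonsingular. Choose $B^*$ in the convex hull of the $B_x$ to maximize $\det(\bar B+B^*)$. Apply a congruence to the $B_x$, and the inverse one to the $A_y$, so that $\bar B+B^*=\mathrm{Id}$. Differentiating the determinant toward $B_x$ gives $\operatorname{Tr}(B_x-B^*)\le0$. Consequently

$$\bar B\preceq\mathrm{Id},\qquad\operatorname{Tr}B_x\le R,\qquad\operatorname{Tr}A_y=\operatorname{Tr}\big(A_y(\bar B+B^*)\big)\le2.$$

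The matrix $F(y)=\mathbb E_x[D(y[x])B_x]$ has eigenvalues in $[-1,1]$, and $\mathbb E_y\operatorname{Tr}(F(y)A_y)=-\varepsilon$. The negative part of its least eigenvalue thus has mean at least $\varepsilon/2$. So with probability at least $\varepsilon/4$, that eigenvalue is at most $-\varepsilon/4$.

The moments $\tau_j=\mathbb E_y\operatorname{Tr}\big((\mathrm{Id}-F)^j\big)$ are log-convex, with $\tau_0=R$ and $\tau_j\ge(\varepsilon/4)(1+\varepsilon/4)^j$. Hence for some $\ell=O(1+\log R)$,

$$\tau_{2\ell+1}/\tau_{2\ell}\ge(\tau_{2\ell}/R)^{1/(2\ell)}\ge1+\varepsilon/8.$$

Put $K=(\mathrm{Id}-F)^\ell/\sqrt{\tau_{2\ell}}$. In the Frobenius norm, $\mathbb E\|K\|^2=1$ and $\mathbb E\|B_x^{1/2}K\|^2\le1$, while

$$\mathbb E_{x,y}\big[D(y[x])\,\|B_x^{1/2}K\|^2\big]=\mathbb E\operatorname{Tr}(FK^2)=1-\frac{\tau_{2\ell+1}}{\tau_{2\ell}}\le-\frac\varepsilon8.\tag{4}$$

Decompose $K=\sum_QK_Q$ with respect to the cells of $y$. Each term of $F$ reads one cell per skill, so only sets $Q$ with at most $\ell$ cells per skill occur. Let $K'_x$ be the sum of the $K_Q$ for which $Q$ contains at least $k+2$ of the cells $(i,x_i)$. For a fixed $Q$ and random $x$, this event has probability at most $2^p(\ell/n)^{k+2}$. By orthogonality,

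$$\delta^2:=\mathbb E\|B_x^{1/2}K'_x\|^2\le R\,2^p(\ell/n)^{k+2}.$$

Fix $x$ and all cells other than the $(i,x_i)$. Then $\|B_x^{1/2}(K-K'_x)\|^2$, as a function of $y[x]$, belongs to $\Sigma$. Its product with $D$ therefore has nonnegative mean. Comparing with (4) by Cauchy–Schwarz gives $2\delta+\delta^2\ge\varepsilon/8$. Thus $R(1+\log R)^{k+2}=\Omega(n^{k+2})$, and the claim follows. ∎

For nonnegative factorizations, the logarithm can be removed.

**Lemma 7.** *If $\bar f(y[x])=\sum_{j=1}^RA_j(y)B_j(x)$ for all $x,y$, with nonnegative real functions $A_j,B_j$, then $R=\Omega(n^{k+2})$.*

*Proof.* We show that for every set $Y$ of tables and every set $X$ of teams,

$$\mathbb E_{x,y}\big[(D(y[x])+\varepsilon/2)\,1_Y(y)\,1_X(x)\big]\ge-O(n^{-k-2}).\tag{5}$$

By bilinearity, (5) extends from indicators to functions with values in $[0,1]$. Since $\bar f\le1$, every nonzero term $A_jB_j$ can be rescaled so that both factors are of this kind. Summing over $j$ then gives $-\varepsilon/2\ge-R\cdot O(n^{-k-2})$, as required.

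Let $Y$ have density $\alpha>0$, and let $r\ge2$ be the least even integer with $2^{-r}\le\alpha$. Then $\alpha\le2^{2-r}$. Put $\theta=pr(16/\varepsilon)^{p+1}$. Call a nonempty set of teams *spread* if it is constant on some small set $S$ of skills, and no skill outside $S$ takes one value on more than a $1/\theta$ fraction of it.

Every set of density greater than $(\theta/n)^{k+2}$ has a spread subset. Indeed, repeatedly fix a new skill to a value of frequency greater than $1/\theta$. This cannot happen $k+2$ times, since more than $n^{p-k-2}$ teams would remain. Therefore $X$ splits into spread sets and a remainder of density at most $(\theta/n)^{k+2}$. The remainder contributes at least $-\alpha(\theta/n)^{k+2}$ to (5). This is $-O(n^{-k-2})$ because $2^{-r}r^{k+2}$ is bounded.

It remains to show that a spread set $X'$ contributes a nonnegative amount. Let $S$ be its set of fixed skills. Indicators of values of $\omega_S$ lie in $\Sigma$, so $\mathbb E[D\mid\omega_S]\ge0$. Thus $D'=D-\mathbb E[D\mid\omega_S]$ satisfies $D'\le D$ and $|D'|\le2$.

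Put $\Psi(y)=\mathbb E_{x\in X'}D'(y[x])$, and expand $\mathbb E_y\Psi^r$ using $r$ independent samples from $X'$. Two samples *collide* if they agree on a skill outside $S$. If some sample collides with no other, averaging over its cells outside $S$ makes the product vanish.

Call a sample *late* if it collides with an earlier one. Samples that are not late do not collide with each other, so a late sample collides with at most $p$ of them. Hence, if every sample has a collision, at least $r/(p+1)$ are late. Given its predecessors, a sample is late with probability at most $pr/\theta=(\varepsilon/16)^{p+1}$. Using $|D'|\le2$ and a union bound over the set of late samples, we get

$$\mathbb E_y\Psi^r\le2^r\cdot2^r(\varepsilon/16)^r=(\varepsilon/4)^r.$$

It follows that $\mathbb E[\,|\Psi|\mid Y]\le\alpha^{-1/r}\varepsilon/4\le\varepsilon/2$. Since $D\ge D'$, the contribution of $X'$ to (5) is nonnegative. ∎

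### 5.6 The Hard Networks

*Proof of Theorem 1(b).* For each table $y$, let $G_y$ be the complete network on the $pn$ cells, where cell $(i,e)$ is an expert with skill $i$ and fee zero. An edge has weight 1 if its ends have different skills and compatible profiles, and weight 2 otherwise. These weights are also the shortest-path distances. By (2),

$$ComCost(x)=2\lambda f(y[x]),\qquad OPT\ge2\lambda\rho\beta.$$

*Linear relaxations.* If the ratio is $\rho$, the affine function $w_y-2\lambda\beta$ is nonnegative on $\mathcal K$. By Farkas' lemma, it is a nonnegative combination of 1 and the $R$ diagonal entries of $\mathcal L$. Evaluating at $v_x$ and dividing by $2\lambda p^2$ gives a nonnegative factorization of $\bar f(y[x])$ with $R+1$ terms. Lemma 7 applies.

*Semidefinite relaxations.* Let $\bar v$ be the average of the $v_x$. The range of $\mathcal L(\bar v)$ contains the range of each $\mathcal L(v_x)$. Restrict $v$ to the affine hull of the $v_x$, and restrict $\mathcal L$ to that range. Then $\bar v$ is strictly feasible. Semidefinite duality gives $A_y\succeq0$ and $\eta_y\ge0$ with

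$$w_y(v_x)-2\lambda\beta=\operatorname{Tr}(A_y\mathcal L(v_x))+\eta_y.$$

After scaling, this is a factorization of $\bar f(y[x])$ of order at most $R+1$. Lemma 6 applies.

*(min,+)-programs.* Set the fees to zero. Form a polyhedron with one variable for each distance, restricted to $[1,2]$, and one for each step. The variable of a minimum step is bounded above by each of its arguments. The variable of a linear step is bounded above by its linear combination. There are $2R+O(n^2)$ inequalities.

By induction, each step variable is at most the true value of that step. Distances in $[1,2]$ always form a metric, so the output variable $v_{\rm out}$ is at most $\rho\cdot OPT$. Hence, for each team $x$, the affine function $\rho\cdot ComCost(x)-v_{\rm out}$ is nonnegative on the polyhedron. By Farkas' lemma, it is a nonnegative combination of 1 and the slacks of the inequalities, with coefficients depending only on $x$.

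Evaluate this identity on the true computation for $G_y$. Then add $v_{\rm out}-2\lambda\rho\beta$, which is nonnegative and depends only on $y$. The result is a nonnegative factorization of $2\lambda\rho p^2\,\bar f(y[x])$ with $2R+O(n^2)$ terms. Since $k+2\ge3$, Lemma 7 gives $R=\Omega(n^{k+2})$. ∎

## 6 Conclusions

For a fixed number of skills and a positive weight on communication, we have found the best approximation ratio at every size from $O(n^2)$ to $O(n^p)$ with an integer exponent, for (min,+)-programs and for linear and semidefinite relaxations with a cost-independent feasible region. In these models, the ratio $2-2/p$ of the algorithm of Kargar, An and Zihayat cannot be improved with any exponent below 3. Each further unit in the exponent buys exactly what one more seed provides. The hard networks have zero fees, so a weaker guarantee on personnel cost cannot be traded for a better one on communication cost.

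The constants in our lower bounds are very small, and the bounds say nothing about networks of practical size. We leave open whether the logarithms in the semidefinite bound can be removed, what the trade-off is when $p$ grows with $n$, and whether general algorithms can beat these thresholds.
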